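\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{One Round, One Step: A Short Convergence Proof for Hybrid
Zeroth- and First-Order Split Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
HERON-SFL, due to Kou, Chen, Yang and Shen, trains a split network with
zeroth-order (ZO) steps on the clients and first-order (FO) steps on the
server. Its main theorem asserts the dimension-independent rate
$\cO(\sqrt{\kappa/(NBT)})+\cO(1/T)$, up to drift and smoothing terms, for $N$
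clients, batch size $B$, $T$ rounds and Hessian effective rank $\kappa$. We give
a short, self-contained proof of this rate for any number of local steps. A
whole round is treated as one step from the broadcast model, and the loss is
expanded once. The same expansion gives their dimension-dependent rate. The
statement as printed is false, so we prove a corrected one, with the same rate
and step sizes. Two small examples show why it has to be corrected.
\end{abstract}

\section{Introduction}
Split Federated Learning (SFL) \cite{thapa} places the first layers of a network
on the clients and the remaining layers on a server. An auxiliary head lets each
client train without feedback from the server. In HERON-SFL \cite{kou} this
local training uses only loss values. ZO methods usually pay a factor of the
dimension $d$, and the main result of Kou et al.\ \cite[Theorem~2]{kou} replaces
$d$ by the effective rank $\kappa$ of the Hessian.

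Their analysis has two separate client-side arguments. The general rate passes
through a smoothed objective, a second-moment lemma and a recursion for client
divergence. The low-rank rate imports its descent inequality from \cite{decomfl},
where only one local step per round is treated. Both import the server estimate
from \cite{mu}. This leads us to ask: \textit{does one elementary argument give
both rates, for any number of local steps?}

It does. We compare each ZO estimate with the exact directional derivative
\emph{at the start of the round}, for the same mini-batch and direction. These
frozen estimates are independent and unbiased. Finite differencing and local
drift change only the coefficient of the random direction, so one scalar bound
controls both. The contributions are as follows.
\begin{itemize}
\item One descent lemma yields both rates of \cite{kou}. It uses Taylor's formula
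and the second and fourth moments of a random unit vector. It needs no smoothed
objective, no recursion and no imported convergence result.
\item The low-rank condition is used only where \cite{kou} imposes it, on a ball
around the broadcast model, although several local steps can leave that ball.
\item We correct the statement. For an arbitrary auxiliary head, the rate holds
for the client and server objectives, with a corrected drift term. If the local
loss is identified with the end-to-end loss, as in the proof in \cite{kou}, it
holds for the end-to-end gradient with no drift term. For heterogeneous data, the
speedup in $B$ is proved for $B\le d$, and it fails for unrestricted $B$.
\end{itemize}

\section{Related Works}
\subsection{Split Federated Learning}
Belilovsky et al.\ \cite{dgl} analyze decoupled training through the
total-variation distance between the current and limiting inputs of a module. Mu
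and Shen \cite{mu} use this distance in SFL and bound the client and server
gradients separately. Our server estimate is their argument in a short form.
HOSL \cite{hosl} and HO-SFL \cite{hosfl} are other hybrid-order split methods,
with rates that depend on the client dimension. We know of no proof of the
HERON-SFL rates besides the one proposed in \cite{kou}.

\subsection{Zeroth-Order Optimization for Distributed Learning}
The classical analysis of two-point estimators uses smoothing \cite{nesterov}.
The observation that a Hessian trace can replace the dimension is due to Malladi
et al.\ \cite{mezo} and Yue et al.\ \cite{yue}. Our trace estimate is theirs, and
the splitting of a finite difference into a directional derivative and a small
error also appears in DPZero \cite{dpzero}. The closest federated result is
\cite[Theorem~2]{decomfl}. HiSo \cite{hiso} allows several local steps for a
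preconditioned method, under assumptions on a Hessian approximation.
Comparing a round with a step from its initial point is familiar in FO federated
learning \cite{scaffold}.

On a single machine, Akiyama \cite{akiyama} uses a pointwise bound on the trace
norm of the Hessian, which the one-sided condition below does not imply. Peng et
al.\ \cite{peng} handle steps that leave a region of controlled curvature by
comparison with an auxiliary run. Here a fourth moment is enough.

\section{Preliminaries}
\subsection{SFL with Auxiliary Network}
As in the proofs of \cite{kou}, the locally trained parameters (client layers and
auxiliary head) are treated as one vector $x\in\mathbb R^d$. The server parameters
are $y$, and $f(x,y)$ is the end-to-end loss. A client has local loss
$\ell_c(x;\xi)$ on a sample $\xi$. The server has loss $\ell_s(y;\omega)$ on a
labeled cut-layer activation $\omega$. Let $P_i^*$ be the law of $\omega$ for the
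data $\mathcal D_i$ of client $i$ under a fixed reference model $x^*$. The client
and server objectives are
\[
f_{c,i}(x)=\E_{\xi\sim\mathcal D_i}\ell_c(x;\xi),\qquad
f_c=\frac1N\sum_{i}f_{c,i},\qquad
f_s(y)=\frac1N\sum_{i}\E_{\omega\sim P_i^*}\ell_s(y;\omega).
\]
The data are \emph{i.i.d.}\ if all $\mathcal D_i$ coincide.

\subsection{Zeroth-Order Gradient Estimator}
Let $\ell$ be the average of $\ell_c(\cdot;\xi)$ over $B$ independent samples, and
let $u$ be uniform on the unit sphere. The estimator at $x$ is
\begin{equation}\label{eq:est}
g=\frac d\mu\big(\ell(x+\mu u)-\ell(x)\big)u .
\end{equation}
For fixed $p$ we have $\E\ip pu u=p/d$ and $\E\ip pu^4=3\|p\|^4/(d(d+2))$.
Hence, for any $H\succeq0$, the vector $a=d\ip pu u$ satisfies
\begin{equation}\label{eq:mom}
\E a=p,\quad \E\|a\|^2=d\|p\|^2,\quad \E\|a\|^4\le3d^2\|p\|^4,\quad
\E\,a^\top Ha\le3\|p\|^2\operatorname{tr}H .
\end{equation}
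For the last bound, Cauchy--Schwarz gives
$\E\ip aq^2=d^2\E[\ip pu^2\ip qu^2]\le3\|p\|^2$ for every unit vector $q$. Apply
this to an eigenbasis of $H$.

\section{The HERON-SFL Algorithm}
Round $t=1,\dots,T$ of the algorithm in \cite{kou} has four stages.

\textbf{1. Initialization.} Every client sets $x_i^{t,0}=x^t$.

\textbf{2. Local updates.} For $m=0,\dots,h-1$, client $i$ sets
$x_i^{t,m+1}=x_i^{t,m}-\eta_cg_i^{t,m}$. Here $g_i^{t,m}$ is \eqref{eq:est} at
$x_i^{t,m}$, with a fresh mini-batch from $\mathcal D_i$ and a fresh direction.

\textbf{3. Server update.} Let $P_i^t$ be the law of client $i$'s labeled
activations under $x^t$. The server sets
\[
y^{t+1}=y^t-N\eta_ss^t,\qquad
s^t=\frac1N\sum_i\E_{\omega\sim P_i^t}\nabla\ell_s(y^t;\omega).
\]

\textbf{4. Aggregation.} The next client model is
$x^{t+1}=\frac1N\sum_ix_i^{t,h}$.

\section{Theoretical Analysis}
\subsection{Convergence Analysis}
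The assumptions are those of \cite{kou}, with the same numbers. We spell out
three conventions left implicit there: smoothness holds per sample, the
objectives are bounded below, and the matrix defining the effective rank is
positive semidefinite.

\begin{assumption}[Smoothness]\label{a1}
Each $\ell_c(\cdot;\xi)$ and $\ell_s(\cdot;\omega)$ has an $L$-Lipschitz gradient,
and $f_c,f_s$ are bounded below.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{a2}
$\|\nabla\ell_c\|\le G_c$ and $\|\nabla\ell_s\|\le G_s$.
\end{assumption}

\begin{assumption}[Bounded estimator variance]\label{a3}
$\E\|g_i^{t,m}-\nabla f_{c,i}(x_i^{t,m})\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded drift]\label{a4}
The distances $\tau_i^t=\int|\mathrm dP_i^t-\mathrm dP_i^*|\in[0,2]$ satisfy
$\frac1T\sum_{t}\sum_{i}\E\tau_i^t\le\delta$.
\end{assumption}

\begin{remark}
Assumption~\ref{a3} is used only through
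$\E\|g_i^{t,m}\|^2\le M^2$, where $M=\sigma+G_c$. Centering it at the end-to-end
gradient, which \cite{kou} also bounds by $G_c$, gives the same inequality.
\end{remark}

We first bound the two gradient norms that the proofs in \cite{kou} estimate:
\[
\cG_T=\frac1T\sum_{t=1}^T\E\big[\|\nabla f_c(x^t)\|^2+\|\nabla f_s(y^t)\|^2\big].
\]
This also bounds the minimum over $t$. The constants in the leading terms below
depend only on $L,G_c,\sigma$, the initial optimality gaps and the constants in
the parameter choices. In Theorem~\ref{t2}, whose rate does not track $h$, they
may also depend on $h$. The constant in $\cO(1/T)$ may further depend on
$G_s,h,N,B$, and on $d$ in Theorem~\ref{t1} or $\kappa$ in Theorem~\ref{t2}.

\begin{theorem}[Rate in the i.i.d.\ setting]\label{t1}
Let Assumptions~\ref{a1}--\ref{a4} hold with i.i.d.\ data. Take
$\eta_c=\Theta(\sqrt{NB/(dhT)})$, $\eta_s=\Theta(\sqrt{hB/(dNT)})$ and
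$\mu=\cO((dhNBT)^{-1/4})$. Then
\[
\cG_T\le\cO\Big(\sqrt{\frac d{hNBT}}\Big)+\cO\Big(\frac1T\Big)
+\frac{2G_s^2\delta}N .
\]
\end{theorem}

\begin{remark}
For large $T$, the middle term is below the term $1/\sqrt{dhNBT}$ of
\cite[Theorem~1]{kou}. That theorem has no drift term, since \cite{kou} takes the
drift to be zero for i.i.d.\ data. This does not follow from the assumptions
(Example~\ref{e1}).
\end{remark}

\begin{assumption}[Low effective rank]\label{a5}
Let $G_t$ be the largest norm of a mini-batch gradient at $x^t$, over all clients
and mini-batches. There is a matrix $0\preceq H_t\preceq LI$, determined at the
start of round $t$, such that $\nabla^2f_c(x)\preceq H_t$ whenever
$\|x-x^t\|\le2\eta_cdG_t$, and $\operatorname{tr}H_t\le\kappa\|H_t\|_2$. Here
$\kappa\ge1$.
\end{assumption}

\begin{theorem}[Rate under low effective rank]\label{t2}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let $h\ge1$. Take
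$\eta_c=\Theta(\sqrt{NB/(\kappa T)})$, $\eta_s=\Theta(\sqrt{B/(\kappa NT)})$ and
$\mu\le(\kappa/(NT))^{1/4}(d+3)^{-3/2}$. If the data are i.i.d.\ or $B\le d$,
then for all $T$, with constants independent of $d$,
\[
\cG_T\le\cO\Big(\sqrt{\frac\kappa{NBT}}\Big)+\cO\Big(\frac1T\Big)
+\frac{2G_s^2\delta}N+dL^2\mu^2 .
\]
In the remaining case the bound holds with its first term multiplied by $B/d$.
\end{theorem}

\begin{remark}
The smoothing term is absorbed by the first term when $B\le d^4$.
Assumption~\ref{a3} is restrictive in high dimension, as Lemma~\ref{l2} shows. For
i.i.d.\ data, however, $\sigma$ enters only the $\cO(1/T)$ term. If also $h=1$,
the proof does not use that assumption.
\end{remark}

None of the assumptions makes the auxiliary loss a good proxy for $f$. The proof
in \cite{kou} supplies this link by identifying $\nabla_xf$ with $\nabla f_c$.
When the identification is made a hypothesis, the drift term disappears.

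\begin{theorem}[End-to-end rate]\label{t3}
Suppose that $f$ is $L$-smooth and bounded below, and that the per-sample local
loss in round $t$ is the end-to-end loss with the server parameters held at
$y^t$. Then Theorems~\ref{t1} and~\ref{t2} hold for
$\frac1T\sum_t\E\|\nabla f(x^t,y^t)\|^2$, without Assumption~\ref{a4} and without
the drift term. In Theorem~\ref{t2} the smoothing term becomes
$\cO(dL^2\mu^2)$, and for $h>1$ we take $T\ge d^{4/3}$.
\end{theorem}

\subsection{Relation to the Original Statement}
The printed form of \cite[Theorem~2]{kou} is
\begin{equation}\label{eq:printed}
\min_t\E\|\nabla f(x^t,y^t)\|^2\le
\cO\Big(\sqrt{\frac\kappa{NBT}}\Big)+\cO\Big(\frac1T\Big)
+\frac2\delta\Big[\frac{2G_s^2\Delta}{N(2N-1)}+\frac{\mu^2L^2}2(d+3)^3\Big].
\end{equation}
The symbol $\Delta$ is not defined there; in the proof it takes the place of
$\sum_i\tau_i^t\le2N$. We do not prove \eqref{eq:printed} verbatim, because
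Example~\ref{e1} refutes it, both as written and with the client and server
gradients on the left. The example also shows that an end-to-end statement needs
some hypothesis linking the two losses. The factor $2/\delta$ cannot stay, since
$\delta$ may be enlarged at will. Example~\ref{e2} shows that with heterogeneous
data the leading constant cannot be uniform in $B$.

We keep the rate, the step sizes, the range of $\mu$ and the curvature assumption.
In the smoothing term, $(d+3)^3$ improves to $d$, and the separate upper bound on
$\eta_c$ is no longer needed.

\section{Conclusion}
Freezing the estimators at the broadcast model turns a round of HERON-SFL into one
unbiased step with a small error. Both convergence rates then follow from one
Taylor expansion. A natural next question is which conditions on a trained
auxiliary head can replace the idealized hypothesis of Theorem~\ref{t3}.

\appendices
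\section{Proofs of Theorems}
\subsection{Notation}
Write $\E_t$ for expectation given the history before round $t$. Put
$\alpha=h\eta_c$, $\gamma=N\eta_s$, and
\[
\beta^2=2L^2\eta_c^2(h-1)^2M^2+\tfrac12dL^2\mu^2,\qquad
\zeta^2=\max_t\frac1N\sum_i\E\|\nabla f_{c,i}(x^t)-\nabla f_c(x^t)\|^2 .
\]
Thus $\zeta=0$ for i.i.d.\ data. The two theorems correspond to two choices of a
matrix $H$, a radius $R$ and a number $\lambda$:
\[
\begin{array}{llll}
\text{Theorem~\ref{t1}:}&H=LI,&R=\infty,&\lambda=d/(hN);\\[2pt]
\text{Theorem~\ref{t2}:}&H=H_t,&R=2\eta_cdG_t,&\lambda=\kappa/(hN)+1/N^2 .
\end{array}
\]

\subsection{Preliminary Lemmas}
\begin{lemma}[One round]\label{l1}
Let $v=\nabla f_c(x^t)$. If $16L\alpha(1+\lambda)\le1$, then
\[
\E f_c(x^{t+1})\le\E f_c(x^t)-\frac\alpha2\E\|v\|^2+\frac\alpha2\cE,\qquad
\cE=6L\alpha\lambda\Big(\frac{G_c^2}B+\zeta^2\Big)+(2+8L\alpha d)\beta^2 .
\]
\end{lemma}

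\begin{proof}
\emph{Freezing.} Index the $n=hN$ estimates of the round by $j$. Estimate $g_j$
uses a mini-batch loss $\ell_j$, a point $x_j$ and a direction $u_j$. Set
$p_j=\nabla\ell_j(x^t)$ and $a_j=d\ip{p_j}{u_j}u_j$. By smoothness,
\begin{equation}\label{eq:freeze}
g_j=a_j+r_ju_j,\qquad
|r_j|\le d\,|\ip{\nabla\ell_j(x_j)-p_j}{u_j}|+dL\mu/2 .
\end{equation}
The point $x_j$ is at most $h-1$ steps from $x^t$, so
$\E\|x_j-x^t\|^2\le\eta_c^2(h-1)^2M^2$. Since $u_j$ is independent of
$(x^t,x_j,\ell_j)$, we get $\E r_j^2\le d\beta^2$. Also
$|r_j\ip v{u_j}|\le r_j^2/d+d\ip v{u_j}^2/4$. Hence $e=\frac1n\sum_jr_ju_j$
satisfies
\begin{equation}\label{eq:e}
\E\|e\|^2\le d\beta^2,\qquad \E|\ip ve|\le\beta^2+\tfrac14\E\|v\|^2 .
\end{equation}
Given the history, the $a_j$ are independent and their means average to $v$. With
$w_j=a_j-\E_ta_j$ and $w=\frac1n\sum_jw_j$, the round is the single step
$x^{t+1}=x^t-\alpha(v+w+e)$.

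\emph{Expansion.} Along a ray from $x^t$ with unit direction $q$, the second
derivative of $f_c$ is at most $q^\top Hq$ up to distance $R$. Beyond that it is at
most $q^\top Hq+L$ almost everywhere. Integrating twice gives
\[
f_c(x^t+z)\le f_c(x^t)+\ip vz+\tfrac12z^\top Hz+\tfrac L2(\|z\|-R)_+^2 .
\]
Take $z=-\alpha w-\alpha(v+e)$. The triangle inequality, $(b+c)^2\le2b^2+2c^2$ and
$H\preceq LI$ give
\begin{equation}\label{eq:taylor}
f_c(x^{t+1})-f_c(x^t)\le-\alpha\ip v{v+w+e}+2L\alpha^2\|v+e\|^2
+\alpha^2w^\top Hw+L(\alpha\|w\|-R)_+^2 .
\end{equation}

\emph{Noise.} Let $V=\frac1n\sum_j\E_t\|p_j\|^2$, so that
$\E V\le\E\|v\|^2+\zeta^2+G_c^2/B$. By independence and \eqref{eq:mom},
\[
\E_t\,w^\top Hw\le\frac1{n^2}\sum_j\E_t\,a_j^\top Ha_j
\le\frac{3V\operatorname{tr}H}n .
\]
The last term of \eqref{eq:taylor} vanishes if $R=\infty$, and also if $R=0$,
since then $w=0$. Otherwise, expand $\|\sum_jw_j\|^4$. A term in which some index
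occurs exactly once has mean zero. The other terms fall into three pairings, and
each is at most $\|w_j\|^2\|w_k\|^2\le(\|w_j\|^4+\|w_k\|^4)/2$. Using
\eqref{eq:mom} and $\|p_j\|\le G_t$, we obtain
\[
\E_t\|w\|^4\le\frac3{n^3}\sum_j\E_t\|w_j\|^4
\le\frac{48}{n^3}\sum_j\E_t\|a_j\|^4\le\frac{144\,d^2G_t^2V}{n^2}.
\]
Since $(b-R)_+\le b^2/(4R)$ and $R=2\alpha dG_t/h$, it follows that
$\E_t(\alpha\|w\|-R)_+^2\le9\alpha^2V/(4N^2)$. In every case, the last two terms of
\eqref{eq:taylor} together have conditional mean at most $3L\alpha^2\lambda V$.

Take expectations in \eqref{eq:taylor}, using $\E_tw=0$ and \eqref{eq:e}:
\[
\E f_c(x^{t+1})-\E f_c(x^t)\le
-\alpha\big(\tfrac34-L\alpha(4+3\lambda)\big)\E\|v\|^2+\tfrac\alpha2\cE .
\]
The factor in parentheses is at least $\frac12$.
\end{proof}

\begin{lemma}[Size of the client gradients]\label{l2}
Both $\E\|\nabla f_c(x^t)\|^2$ and $\zeta^2$ are at most $2M^2/d+dL^2\mu^2/2$.
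\end{lemma}

\begin{proof}
At the first local step $j$ of client $i$, \eqref{eq:freeze} gives
$|r_j|\le dL\mu/2$. Therefore
$d\,\E\|\nabla f_{c,i}(x^t)\|^2\le d\,\E\|p_j\|^2=\E\|a_j\|^2\le2M^2+d^2L^2\mu^2/2$.
Average over $i$.
\end{proof}

\subsection{Proof of Theorems~\ref{t1} and~\ref{t2}}
We may assume $16L\alpha(1+\lambda)\le1$ and $2L\gamma\le1$. These conditions fail
only for $T$ below a threshold, independent of $d$ in Theorem~\ref{t2}, and there
$\cG_T\le G_c^2+G_s^2=\cO(1/T)$.

For an $L$-smooth function $\phi$ and any vector $s$, the quadratic upper bound
gives the standard inequality
\begin{equation}\label{eq:server}
\phi(y-\gamma s)\le\phi(y)-\frac\gamma2\|\nabla\phi(y)\|^2-\frac\gamma4\|s\|^2
+\frac\gamma2\|s-\nabla\phi(y)\|^2 .
\end{equation}
Apply it to $f_s$, for which
$\|s^t-\nabla f_s(y^t)\|^2\le(\frac{G_s}N\sum_i\tau_i^t)^2
\le\frac{2G_s^2}N\sum_i\tau_i^t$. Summing Lemma~\ref{l1} and \eqref{eq:server}
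over $t$ gives
\begin{align}
\frac1T\sum_t\E\|\nabla f_c(x^t)\|^2
&\le\frac{2(f_c(x^1)-\inf f_c)}{\alpha T}+\cE,\label{eq:c}\\
\frac1T\sum_t\E\|\nabla f_s(y^t)\|^2
&\le\frac{2(f_s(y^1)-\inf f_s)}{\gamma T}+\frac{2G_s^2\delta}N .\notag
\end{align}
It remains to substitute the parameters.

In Theorem~\ref{t1} we have $\zeta=0$. Each of $1/(\alpha T)$, $1/(\gamma T)$,
$\alpha\lambda/B$ and $d\mu^2$ is $\cO(\sqrt{d/(hNBT)})$, and the other terms of
$\cE$ are $\cO(1/T)$. This proves Theorem~\ref{t1}.

In Theorem~\ref{t2}, put $\varepsilon=\sqrt{\kappa/(NBT)}$. Each of
$1/(\alpha T)$, $1/(\gamma T)$ and $\alpha\lambda/B$ is $\cO(\varepsilon)$, while
$\eta_c^2$ and $\alpha d^2\mu^2$ are $\cO(1/T)$. The term $\alpha\lambda\zeta^2$ is
zero for i.i.d.\ data, and is $\cO(\varepsilon B/d)+\cO(1/T)$ in general by
Lemma~\ref{l2}. Thus, with the factor $B/d$ on the first term in the remaining
case,
\begin{equation}\label{eq:E}
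\cE\le\cO(\varepsilon)+\cO(1/T)+dL^2\mu^2+KdT^{-3/2},
\end{equation}
where $K$ is independent of $d$ and $T$. For $h=1$ we have $K=0$ and are done.

Let $h>1$. If $d\le T^{3/4}$, the last term of \eqref{eq:E} is at most
$KT^{-3/4}$. If $d>T^{3/4}$, Lemma~\ref{l2} bounds the left side of \eqref{eq:c}
directly by $2M^2T^{-3/4}+dL^2\mu^2$. Either bound suffices, because for any
constant $C$,
\[
CT^{-3/4}\le\varepsilon+\frac{C^2}{4\varepsilon T^{3/2}}=\varepsilon+\cO(1/T).
\]
This proves Theorem~\ref{t2}.\hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}
The step-size conditions may be assumed as before. The local objective
$f(\cdot,y^t)$ is fixed at the start of round $t$, so both lemmas apply to it. Now
$s^t=\nabla_yf(x^t,y^t)$, and
\[
\E\|s^t-\nabla_yf(x^{t+1},y^t)\|^2\le L^2\E\|x^{t+1}-x^t\|^2\le L^2\alpha^2M^2 .
\]
Add Lemma~\ref{l1} to \eqref{eq:server} with $\phi=f(x^{t+1},\cdot)$:
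\[
\frac\alpha2\E\|\nabla_xf(x^t,y^t)\|^2+\frac\gamma4\E\|\nabla_yf(x^t,y^t)\|^2
\le\E\big[f(x^t,y^t)-f(x^{t+1},y^{t+1})\big]
+\frac\alpha2\cE+\frac\gamma2L^2\alpha^2M^2 .
\]
The ratio $\alpha/\gamma$ is $\Theta(1)$ in Theorem~\ref{t1} and $\Theta(h)$ in
Theorem~\ref{t2}. Summing over $t$ therefore bounds
$\frac1T\sum_t\E\|\nabla f(x^t,y^t)\|^2$ by $\cO(1/(\gamma T)+\cE+\alpha^2)$. The
substitutions above finish the proof, since in \eqref{eq:E} either $K=0$ or
$d\le T^{3/4}$.\hfill$\square$

\section{Why the Statement Needs Correction}
\begin{example}[The auxiliary loss and the drift term]\label{e1}
Take $d=1$ and $N\ge2$ identical clients, with activation $\omega=x$, local loss
$\ell_c\equiv0$ and
\[
f(x,y)=\ell_s(y;x)=2-\cos(y-x)-\sin x .
\]
Let $x^*=\pi/2$. It minimizes $f_c$ and, together with $y=\pi/2$, minimizes $f$.
Start at $(0,0)$. All five assumptions hold with $L=3$, $G_c=\sigma=2$,
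$G_s=\kappa=1$ and $\delta=2N$. Neither model ever moves, and in every round
$\|\nabla f(x^t,y^t)\|^2=\|\nabla f_s(y^t)\|^2=1$.

As $T\to\infty$, the bound of \cite[Theorem~1]{kou} tends to zero, and the right
side of \eqref{eq:printed} tends to at most $4/(N(2N-1))<1$. Both bounds fail. Our
drift term equals $4$ here, so it is attained up to a constant. Deleting the cosine
gives $G_s=0$ and leaves $\|\nabla f(x^t,y^t)\|^2=1$. Hence no drift term
proportional to $G_s^2$ can repair the end-to-end statement.
\end{example}

\begin{example}[Heterogeneous data and large batches]\label{e2}
Take $d=\kappa=2$, $h=1$, an even $N$ and a trivial server. Client $i$ has the
single loss $1-\cos x_1+(-1)^ix_2$, used as both local and end-to-end loss. The
assumptions hold with constants independent of $B$, and
$\|\nabla f_c(x)\|^2=\sin^2x_1$. Start at $x_1=\pi/2$ and take $\mu\le\eta_c^2$.

Let $b$ be the first coordinate of the averaged estimator. Up to $\cO(\mu)$, it is
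an average of $N$ independent variables $2u_1^2\sin x_1\pm2u_1u_2$, each with mean
$\sin x_1$ and variance at least $1/2$. So $b$ is bounded,
$\E_tb=\sin x_1+\cO(\mu)$, and $\E_tb^2\ge1/(2N)-\cO(\mu)$. Moreover,
\[
\sin^2(x_1-\eta_cb)=\sin^2x_1-\eta_cb\sin2x_1+\eta_c^2b^2(1-2\sin^2x_1)
+\cO(\eta_c^3).
\]
For large $T$, the numbers $\phi_t=\E\sin^2x_1^t$ therefore satisfy
$\phi_{t+1}\ge(1-3\eta_c)\phi_t+\eta_c^2/(3N)$. By induction, for every $t$,
\[
\phi_t\ge\frac{\eta_c}{9N}=\Theta\Big(B\sqrt{\frac\kappa{NBT}}\Big).
\]
At fixed $d$, the leading constant must thus grow linearly in $B$, as it does in
Theorem~\ref{t2}. The cause is that \eqref{eq:est} uses one direction for the
whole mini-batch.
\end{example}

\end{document}
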